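# Multi-Step In-Filling Identifies the Control-Endogenous State of Non-Degenerate Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot with continuous, noisy dynamics shares its camera with processes that have nothing to do with it. AC-State was designed to separate the two, but its guarantee requires finitely many latent states and deterministic transitions. We study an objective that predicts, from two frames, both the first action and an intermediate latent code. The code is supplied by a frozen copy of the encoder.

For stationary continuous-time Markov environments on any standard Borel space, we prove that an encoder is a best response to its frozen copy if and only if the environment splits exactly into its code and an independent, action-free remainder. This requires non-degeneracy: either the codebook is finite and the environment is ergodic, or the codes have positive transition densities.

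The minimal such state is unique, and a bottleneck selects it, in two cases: among finite codebooks in an ergodic environment, and among all encoders when the environment has positive transition densities. Exact splitting fails in discrete time, where we prove an approximate version for finite codebooks under a coverage condition. All results concern population losses.

## 1 Introduction

Consider a drone flying outdoors in view of a large video screen. The drone controls its rotors. The wind is beyond its control but pushes it around, and the screen does not interact with it at all. A good representation keeps the drone and the wind and drops the screen. Lamb et al. (2023) call this the *control-endogenous latent state*: the smallest part of the world whose complement evolves independently of it and of the actions.

Those authors ask which learning objective provably finds this state without modeling the rest of the observation. Their answer, AC-State, predicts the first action from the codes of two frames. Its analysis compares reachable sets in a finite deterministic automaton. They leave stochastic dynamics open and note that continuous control is excluded.

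For the drone, reachable sets say little, since every state can occur after every action. It is not even clear that a smallest endogenous state exists. Nor does accurate action prediction show that the discarded information is exogenous, even when the codes have an exact forward model (Section 6.1).

We enlarge the prediction target. Given a start frame and an end frame, one of which may be masked, the model predicts the first action *and the code at the moment that action ends*. We call this *multi-step in-filling*. An encoder is an *equilibrium* if it is optimal when its own codes are the targets. There are three results.

1. **Equilibria are factorizations (Theorem 5.2).** In stationary continuous time, a non-degenerate encoder is an equilibrium exactly when it is the endogenous coordinate of a product decomposition. The exogenous variable is constructed in the proof and never appears in the objective.
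2. **The minimal state is unique and identifiable (Theorem 5.3).** This holds among finite codebooks in any ergodic environment that admits a finite endogenous encoder. It holds among all measurable encoders if the environment has positive transition densities. In the second case, a sequence of supervised problems converges to the state, and the first of them is a multi-step inverse model.
3. **Approximate equilibria give approximate factorizations (Theorem 5.5).** For finite codebooks with code coverage, in discrete or continuous time, we bound the distance to an exact exogenous model under every policy acting at a fixed interval. The bound has an excess-loss term and a time-resolution term.

## 2 Prior Approaches

**Limitations of predicting actions.** Efroni et al. (2022) introduced the exogenous block MDP (Ex-BMDP) and learned it under nearly deterministic latent dynamics. Lamb et al. (2023) moved to a single trajectory. Levine et al. (2024) showed that AC-State's horizon can be too short and that periodic systems defeat it. Their repair, ACDF, adds a latent forward model. STEEL (Levine et al., 2025) gives sample bounds when the distractors mix. These results concern finite latent spaces. Ivashkov et al. (2026) point out that the multi-step inverse guarantees do not cover their continuous, possibly stochastic setting.

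**Limitations of predicting latent states.** Zhang et al. (2026) identify controlled linear-Gaussian latents from invertible observations. Mikulasch and Zenke (2026) treat exponential-family dynamics with nuisance that is private to each observation. Neither result removes temporally correlated distractors.

**Limitations of modeling the whole observation.** Denoised MDPs (T. Wang et al., 2022) model the distractors along with the agent. Nonlinear source separation (Levin, 2009; Hälvä et al., 2021) recovers all sources, assuming smooth injective mixing.

| Work | Latent space | Latent dynamics | Removes persistent distractors | Sample bound |
|---|---|---|---|---|
| AC-State, ACDF | finite | deterministic | yes | no |
| STEEL | finite | deterministic | if they mix | yes |
| Zhang et al. | Euclidean | linear-Gaussian | no | no |
| Mikulasch and Zenke | Euclidean | exponential family | no | no |
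| This paper | standard Borel | stochastic, non-degenerate, continuous time | yes | no |

**Ideas used here.** Frozen targets are standard in self-supervised learning (Grill et al., 2020). Rudolph et al. (2024) grow a representation recursively from an inverse model. R. Wang et al. (2022) train on intermediate latents given two endpoints. Our proof uses the classical fact that idempotent Markov operators are conditional expectations (Douglas, 1965). The approximate theorem is in the spirit of the information-theoretic de Finetti arguments of Brandão and Harrow (2013).

**Significance of this work.** The central new step derives a global product structure from a local prediction property, with no parametric or smoothness assumption. It plays the role for controlled Markov processes that de Rham's (1952) splitting theorem plays for Riemannian manifolds.

## 3 Continuous-Time Exogenous MDP Setting

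**Notation and assumptions.** Let $(\mathcal X,m)$ be a standard Borel probability space and $\mathcal A$ a countable action set. Holding action $a$ for time $t$ applies a Markov kernel $P^a_t$, and $(P^a_t)_{t\ge0}$ is a semigroup. The distinguished action $0$ means "follow the exploration behavior", and we write $P_t=P^0_t$.

**Assumption 3.1 (Stationary continuous time).** For all $a$ and $t$, $mP_t=m$ and $mP^a_t\ll m$. For each bounded $h$, the map $t\mapsto P^a_th$ is continuous in $L^1(m)$ on $[0,\infty)$, with $P^a_0h=h$.

An *encoder* is any measurable map $f:\mathcal X\to[0,1]$. This includes finite codebooks and vector codes, since every standard Borel space embeds in $[0,1]$. We work modulo null sets and identify encoders that generate the same $\sigma$-algebra. We write $L^\infty(f)$ for the bounded functions of $f$.

**Definition 3.2 (Endogenous encoder).** An encoder $f$ is *endogenous* if there is an encoder $g$ with the following properties.

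1. Under $m$, the variables $f$ and $g$ are independent and jointly determine $x$.
2. For all $a$, $t$, $\psi\in L^\infty(f)$ and $h\in L^\infty(g)$,
$$P^a_t\psi\in L^\infty(f),\qquad P_th\in L^\infty(g),\qquad P^a_t(\psi h)=(P^a_t\psi)(P_th).$$

With $z=f(x)$ and $e=g(x)$, this is the Ex-BMDP factorization $T(z'\mid z,a)\,T_e(e'\mid e)$ at every time scale. An injective encoder is always endogenous, so no decomposition is being assumed.

**Definition 3.3 (Non-degeneracy).** Let $X_t$ be the stationary process under action $0$.

- The environment is *ergodic* if only constants satisfy $P_th=h$ for all $t$.
- An encoder $f$ with law $\mu$ is *positive* if, for every $t>0$, the pair $(f(X_0),f(X_t))$ has a density $q_t>0$ with respect to $\mu\otimes\mu$.
- The environment is *positive* if an injective encoder is positive. Every encoder is then positive.

**Justification of assumptions.** Positivity replaces AC-State's bounded diameter. It holds for irreducible finite continuous-time chains, smooth elliptic diffusions on compact connected manifolds, and stable linear systems controllable from their noise inputs. The noise may come entirely from white-noise exploration, so the underlying plant may be deterministic. Positivity of an encoder does not restrict what it discards, which may be a looped video or an infinite-dimensional process.

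As in AC-State, exploration should not react to the distractors. Anything it reacts to becomes coupled to the agent.

**Goal.** We want to recognize endogenous encoders, and to find the coarsest one, by predicting only actions and codes.

## 4 Multi-Step In-Filling

Fix any horizon $K>0$ and a distribution $\pi$ of full support on $\mathcal A$. A training window with *hold time* $\tau$ and *gap* $t$ is generated by
$$X_0\sim m,\qquad A\sim\pi,\qquad X_\tau\sim P^A_\tau(X_0,\cdot),\qquad Y\sim P_t(X_\tau,\cdot),$$
with $A$ independent of $X_0$. The visible frames $X_O$ are $X_0$, $Y$, or both. The triple $(\tau,t,O)$ is drawn independently, with positive probability for every mask and all rational $\tau,t>0$ with $\tau+t<K$.

For a frozen target encoder $\bar f$, put $W=(A,\bar f(X_\tau))$. Enumerate the sets $\{a\}\times[0,r]$ with rational $r$ as $C_1,C_2,\dots$, and let $\varphi(W)=(2^{-j}\mathbf 1\{W\in C_j\})_{j\ge1}$. The loss is
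$$\mathcal L(f;\bar f)=\min_F\ \mathbb E\,\big\|\varphi(W)-F\big(f(X_O);\tau,t,O\big)\big\|^2 .$$
Here $f$ is applied frame by frame, and $F$ ranges over measurable predictors.

An injective encoder attains the Bayes risk, and the sets $C_j$ determine distributions. Hence $f$ minimizes $\mathcal L(\,\cdot\,;\bar f)$ exactly when
$$(A,\bar f(X_\tau))\ \perp\ X_O\ \big|\ f(X_O)\qquad\text{for every sampled }(\tau,t,O).\tag{1}$$
For finitely many actions and target codes, cross-entropy has the same minimizers.

**Definition 4.1 (Equilibrium).** An encoder $f$ is an *equilibrium* if it minimizes $\mathcal L(\,\cdot\,;f)$.

**In-filling with a codebook bottleneck.** Choose an equilibrium with the fewest codes.

**In-filling in rounds.** Start with a constant $f_0$. Let $f_{n+1}$ be the coarsest minimizer of $\mathcal L(\,\cdot\,;f_n)$, meaning a minimizer that is a function of every other minimizer. The first round predicts only the action, so it is a multi-step inverse model with a bottleneck.

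## 5 Theoretical Analysis

Assumption 3.1 is in force except in Section 5.5. Proofs are in the appendix.

### 5.1 High-Level Intuition

At an equilibrium, suppose we know the start frame and the final code. The rest of the final frame then does not depend on the action or on the intermediate code. Conditioning on the final code therefore transports the discarded information from one code to another, and the route does not matter.

Now choose the final code at random, independently of the start. This defines a Markov operator $R_t$ that scrambles the code while the discarded information evolves for time $t$. Route independence makes $R_t$ a semigroup.

As $t\to0$, the code is still fully scrambled, but nothing else has time to move. The limit is a conditional expectation, and the variable it conditions on is the exogenous state.

### 5.2 The Bayes Predictor Ignores Exogenous Noise

**Proposition 5.1.** If $f$ is endogenous and $\bar f$ is a function of $f$, then (1) holds for all real $\tau,t>0$. In particular, every endogenous encoder is an equilibrium.

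This extends the decoupling argument of Efroni et al. (2022) and Lamb et al. (2023). The converse is the main theorem.

### 5.3 Non-Degenerate Equilibria Are Factorizations

**Theorem 5.2 (Splitting).** Suppose that $f$ is positive, or that $f$ has finitely many codes and the environment is ergodic. Then, for any $K>0$, the encoder $f$ is an equilibrium if and only if it is endogenous.

At such an equilibrium, the code is an exact controlled Markov state. No policy that switches actions at fixed times can influence the exogenous remainder, and the remainder does not help predict the code.

### 5.4 Discovery of the Minimal State

**Theorem 5.3 (Uniqueness and discovery).**

**(a)** Suppose the environment is ergodic and has an endogenous encoder with finitely many codes. Then the equilibrium with the fewest codes is unique. It is endogenous and is a function of every finite endogenous encoder.

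**(b)** Suppose the environment is positive. Then every round has a coarsest minimizer, and $\sigma(f_0)\subseteq\sigma(f_1)\subseteq\cdots$. The encoder $f_\star$ generated by all the $f_n$ is endogenous and is a function of every endogenous encoder. If $f_\star$ has $S<\infty$ codes, it is reached within $S-1$ rounds.

In (b), every target and every Bayes predictor depends on the frames only through $f_\star$. No round has to represent a distractor. The procedure also tolerates emission noise and non-Markov distractors.

**Corollary 5.4.** In the setting of (b), suppose the agent sees $\Psi(X_t,N_t)$, from which $f_\star(X_t)$ can be decoded. Here $N$ is any stationary process independent of the actions and of $X$. Let $\nu$ be its marginal, and suppose $\nu\otimes\nu\ll\operatorname{Law}(N_0,N_t)$ for all $t>0$. Then the rounds, run on these observations, return the same codes $f_n(X_t)$.

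Examples include independent pixel noise and a looped video that skips to a random frame at an arbitrarily small positive rate.

### 5.5 Approximate Equilibria and Discrete Time

Here time may be discrete. Of Assumption 3.1 we keep only $mP_t=m$. Let $\mathcal A$ be finite and $\pi$ uniform. Let $f$ have a finite codebook $\mathcal Z$, and write $Z_t=f(X_t)$.

Fix a control interval $T$, a time $0<\delta<T$ and a reference code $o$. Three quantities enter the bound.

- **Excess log-loss $\varepsilon$.** This bounds $I(A,Z_\tau;X_O\mid f(X_O))$ for all three masks and all $\tau\in\{0,\delta,T-\delta,T\}$, with gap $T-\tau$.
- **Coverage $\kappa>0$.** Under action $0$, every code triple has probability at least $\kappa$, both at times $(0,\delta,T)$ and at times $(0,T-\delta,T)$.
- **Resolution $\eta$.** Under action $0$,
$$\eta=\max_z I(X_\delta;X_T\mid X_0,\ Z_0=o,\ Z_\delta=z,\ Z_T=o).$$

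**Theorem 5.5 (Approximate splitting).** There is an Ex-BMDP with endogenous states $\mathcal Z$, decoded exactly by $f$, with the following property. For every history-dependent policy that acts once every $T$ time units, its law for the first $N$ transitions differs from that of the environment started at $m$ by at most
$$N|\mathcal Z|\sqrt{\eta/2}\;+\;12N^2|\mathcal Z||\mathcal A|\sqrt{|\mathcal A|\varepsilon/(2\kappa)}$$
in total variation. As in Levine et al. (2025), its exogenous state need not be decodable.

If $f$ is endogenous with exogenous state $E_t$, then $\eta=I(E_\delta;E_T\mid E_0)$. This vanishes both for deterministic distractors and for noise drawn afresh at each step.

## 6 Examples

### 6.1 Inverse and Forward Models Do Not Suffice

Let $J$ be the rotation of $\mathbb R^2$ by a right angle. With independent Brownian motions and $a\in\{0,1\}$, consider
$$dw=(J-I)w\,dt+dB,\qquad dc=(w_1-c+a)\,dt+dB',\qquad dn=(w_2-n)\,dt+dB''.$$
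A rotating wind $w$ drives the agent $c$ and a vane $n$. This environment is positive, and $f=(w,c)$ has an exact forward model.

Condition on $A$, $X_0$ and $w(T)$. The coordinates of $e^{-Jr}w(r)$ are independent Ornstein–Uhlenbeck bridges. They share a symmetric covariance $k(r,r')$, which is positive for $0<r,r'<T$. So
$$\operatorname{Cov}(w(r),w(r'))=k(r,r')\,e^{J(r-r')},$$
and by antisymmetry
$$\operatorname{Cov}(c_T,n_T)=\pm\int_0^T\!\!\int_0^T e^{r+r'-2T}k(r,r')\sin(r-r')\,dr\,dr'=0.$$
The Gaussian factor involving $n$ therefore cancels from the posterior of $A$. Thus $f$ is optimal for action prediction at every horizon.

Conditioning further on $c_T$ leaves
$$\operatorname{Cov}(w_2(\tau),n_T)=\int_0^Te^{r-T}k(\tau,r)\cos(\tau-r)\,dr>0\qquad(0<\tau<T<\pi/2).$$
By Proposition 5.1, $f$ is not endogenous. The vane does not affect the agent, but it is coupled to the wind and cannot be split off. The intermediate code is what detects this.

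### 6.2 Exact Splitting Fails in Discrete Time

Let $x=(z,u,v)\in\{0,1\}^3$. Action $0$ draws $z'$ uniformly, and action $1$ sets $z'=1$. The bit $u'$ is fresh and uniform. The bit $v'$ equals $u\oplus zz'$, flipped independently with probability $0.1$. Under action $0$, all transitions are positive and $m$ is uniform.

The encoder $f=z$ satisfies (1) with $\bar f=f$. In windows of length at least two, the outer frames' $(u,v)$ bits are jointly uniform and independent of the action and all codes. In windows of length one, this holds for either frame alone, and the bits' joint law given both codes does not involve the action.

Yet no Ex-BMDP has $z$ as its endogenous state. In such a model under action $0$, the bit $u_1$ would be generated from $(z_1,e_1)$ and $v_2$ from $(z_2,e_2)$, with $z_1,z_2$ uniform and independent of $e$. For fixed exogenous and emission randomness, the four equations $u_1\oplus v_2=z_1z_2$ cannot all hold, because they sum to $0=1$. So this event would have probability at most $3/4$, whereas it has probability $0.9$. The construction is a noisy Popescu–Rohrlich (1994) box.

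### 6.3 Ergodicity Alone Does Not Give Uniqueness for Continuous Codes

Let $\theta$ be Brownian motion on a circle with drift $a$, and let $c$ rotate at unit speed on another circle. The environment is ergodic. Both $\theta$ and $\theta+c$ are positive endogenous encoders, with exogenous state $c$.

They are independent under $m$, so any common coarsening is constant, and a constant is not endogenous. Theorem 5.3(b) therefore fails if positivity is replaced by ergodicity. Levine et al. (2024) discuss non-uniqueness in the finite discrete-time model.

## 7 Conclusion

In stationary continuous time and under the stated non-degeneracy conditions, control-endogenous states are exactly the equilibria of one prediction problem. That problem extends the multi-step inverse model with an intermediate code as a target and with frame masking.

**Limitations and future work.** The results concern population losses and global best responses. They give no sample or optimization guarantee. An arbitrarily short horizon works because rare transitions carry information, so short horizons may be statistically expensive. For infinite state spaces, the rounds are only shown to converge in the limit. The exact theorems do not contain the discrete-time guarantee of ACDF. Finite-sample rates for natural classes of diffusions remain to be found.

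## Appendix A: Detailed Theory

Inner products are taken in $L^2(m)$. By Assumption 3.1, $P_t$ is a strongly continuous contraction semigroup on this space.

### A.1 Proof of Proposition 5.1

Let $g$ be the exogenous encoder. For $\psi_i\in L^\infty(f)$ and $h_i\in L^\infty(g)$, Definition 3.2 gives
$$\mathbb E\big[\mathbf 1_{A=a}(\psi_0h_0)(X_0)(\psi_1h_1)(X_\tau)(\psi_2h_2)(Y)\big]
=\pi(a)\,\langle\psi_0,P^a_\tau(\psi_1P_t\psi_2)\rangle\,\langle h_0,P_\tau(h_1P_th_2)\rangle .$$
So the three values of $g$ are jointly independent of $A$ and the three values of $f$. Each frame has a law absolutely continuous with respect to $m$, so it is determined by its values of $f$ and $g$. This gives (1). ∎

### A.2 Proof of Theorem 5.2

One direction is Proposition 5.1. For the other, let $f$ be an equilibrium. Write $Z_0,Z_\tau,Z_Y$ for the three codes and $W=(A,Z_\tau)$. Unless stated otherwise, times are rational, and they and their sums lie in $(0,K)$.

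**Step 0: single frames.** Condition (1) with $X_O=X_0$ says that $P^a_\tau$ preserves $L^\infty(f)$. The semigroup property and continuity extend this to all real $\tau$.

Suppose $f$ is finite and the environment is ergodic. Then $P_t$ acts on $L^\infty(f)$ by stochastic matrices $Q_t=e^{tL}$, whose stationary law has full support. Every communicating class is therefore closed and has an invariant indicator. By ergodicity $L$ is irreducible, so $Q_t>0$ entrywise for $t>0$. Hence in both cases of the theorem, $f$ is positive.

Under action $0$, the two single-frame cases of (1) now give
$$\operatorname{Law}(f(X_t)\mid X_0=x)=q_t(f(x),\cdot)\,\mu,\qquad
\operatorname{Law}(f(X_0)\mid X_t=y)=q_t(\cdot,f(y))\,\mu.\tag{2}$$

**Step 1: scrambling the code.** Define
$$R_th(x)=\int\frac{h(y)}{q_t(f(x),f(y))}\,P_t(x,dy).$$
The first identity in (2) gives $R_t1=1$. The second gives
$$\langle\psi,R_th\rangle=m(\psi)\,m(h)\qquad\text{for }\psi\in L^\infty(f).\tag{3}$$
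So $R_t$ is a Markov operator preserving $m$, and hence a contraction on $L^2(m)$.

**Step 2: route independence.** We claim that for bounded $h$,
$$\mathbb E[R_th(X_\tau)\mid X_0,W]=R_{\tau+t}h(X_0).\tag{4}$$
Choose a bounded measurable $H$ with $H(X_0,Z_Y)=\mathbb E[h(Y)\mid X_0,Z_Y]$. The two-frame case of (1) implies $Y\perp W\mid(X_0,Z_Y)$. Thus $H(X_0,Z_Y)$ also equals $\mathbb E[h(Y)\mid X_0,Z_Y,W]$.

For bounded $k=k(X_0,W)$,
$$\mathbb E[k\,R_th(X_\tau)]
=\mathbb E\Big[\frac{k\,h(Y)}{q_t(Z_\tau,Z_Y)}\Big]
=\mathbb E\Big[\frac{k\,H(X_0,Z_Y)}{q_t(Z_\tau,Z_Y)}\Big]
=\mathbb E\Big[k\int H(X_0,z)\,\mu(dz)\Big].$$
The last equality uses the Markov property and (2), which applies because $mP^a_\tau\ll m$. The weight $1/q_t$ has mean one, so all terms are integrable.

The same substitution on the event $A=0$ gives
$$R_{\tau+t}h(X_0)=\mathbb E\Big[\frac{H(X_0,Z_Y)}{q_{\tau+t}(Z_0,Z_Y)}\,\Big|\,X_0,\ A=0\Big]=\int H(X_0,z)\,\mu(dz).$$
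This holds $m$-almost everywhere, and $X_0\sim m$ under every action. So (4) follows.

Multiplying (4) by $\psi(X_\tau)$, with $\psi\in L^\infty(f)$, and conditioning on $X_0$ and $A=a$ yields
$$P^a_\tau(\psi\,R_th)=(P^a_\tau\psi)\,R_{\tau+t}h.\tag{5}$$
With $a=0$, the multipliers $1$ and $1/q_\tau(Z_0,Z_\tau)$ give, respectively,
$$P_\tau R_t=R_{\tau+t},\qquad R_\tau R_t=R_{\tau+t}.\tag{6}$$

**Step 3: constructing the exogenous state.** Since $L^2(m)$ is separable, there are $t_n\to0$ such that $R_{t_n}$ converges in the weak operator topology. Its limit $\Pi$ is a positivity-preserving contraction with $\Pi1=1$.

By (6), $R_tR_s=P_tR_s\to R_s$ strongly as $t\to0$. Hence $\Pi R_s=R_s$. Taking $s=t_n$ and passing to the limit gives $\Pi^2=\Pi$.

Let $V$ be the range of $\Pi$, which is a closed subspace. If $h\in V$, then $\Pi|h|\ge|h|$ while $\|\Pi|h|\|_2\le\|h\|_2$. Thus $|h|\in V$. So $V$ is a closed vector lattice containing the constants, and it equals $L^2(\mathcal E)$ for some sub-$\sigma$-algebra $\mathcal E$. Let $g$ be an encoder generating $\mathcal E$.

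The space $V$ contains the range of each $R_s$. Conversely, it lies in the closed span of these ranges, because closed subspaces are weakly closed. Since $R_tR_s\to R_s$ and the $R_t$ are contractions,
$$R_th\to h\quad\text{in }L^2(m)\text{ as }t\to0,\qquad\text{for every }h\in V.\tag{7}$$

**Step 4: independence and dynamics.** Take $\psi\in L^\infty(f)$ and $h\in L^\infty(g)$. Letting $t\to0$ in (3) gives $m(\psi h)=m(\psi)m(h)$. So $f$ and $g$ are independent.

Next let $t\to0$ in (5). The functions $\psi R_th$ are uniformly bounded and converge to $\psi h$ in $m$-measure. Since $mP^a_\tau\ll m$, the left side converges in $L^1(m)$. On the right, $R_{\tau+t}h=R_\tau R_th\to R_\tau h$. Therefore
$$P^a_\tau(\psi h)=(P^a_\tau\psi)\,R_\tau h.$$
Taking $a=0$ and $\psi=1$ shows that $P_\tau h=R_\tau h\in L^\infty(g)$. This proves the second part of Definition 3.2 for rational $\tau<K$. The semigroup property and continuity give all $\tau$.

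**Step 5: nothing is left over.** Writing $R_t(x,dy)$ for the kernel of $R_t$,
$$P_th(x)=\int q_t(f(x),f(y))\,h(y)\,R_t(x,dy).$$
For a bounded integrand of the form $k(f(x))h'(y)$, the integral against $R_t(x,dy)$ is $k(f(x))R_th'(x)$. This is a function of $(f,g)$. By the monotone class theorem, the same holds for every nonnegative measurable function of $(f(x),y)$.

Hence $P_th$ is a function of $(f,g)$ for every bounded $h\ge0$. Letting $t\to0$, so is $h$. Thus $f$ and $g$ jointly determine $x$. ∎

### A.3 Proof of Theorem 5.3(a)

Let $f$ and $f'$ be finite endogenous encoders. Form the bipartite graph on their codes, with an edge $(z,u)$ whenever $m(f=z,f'=u)>0$. Let $c(x)$ be the connected component containing the edge $(f(x),f'(x))$. We show that $c$ is an equilibrium.

By Proposition 5.1, both $f$ and $f'$ satisfy (1) with target $c$, for all real $\tau,t>0$. Each of $X_0$ and $Y$ has a law equivalent to $m$. A single-frame posterior is therefore both a function of $f$ and a function of $f'$, and so it is a function of $c$.

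For two frames, fix $\tau$, an action $a$ and a component $j$. Let $Q^a_\tau$ and $Q_t$ be the transition matrices of $f$. Let $D_j$ be the diagonal indicator of its codes in $j$. With $z=f(X_0)$ and $z'=f(Y)$,
$$\frac{\mathbb P(A=a,\ c(X_\tau)=j\mid X_0,Y)}{\mathbb P(A=0\mid X_0,Y)}
=b_t(z,z'):=\frac{\pi(a)\,[Q^a_\tau D_jQ_t](z,z')}{\pi(0)\,Q_{\tau+t}(z,z')}.$$
By Step 0 of A.2, the denominator is positive and $b_t$ is real-analytic in $t>0$. Define $b'_t$ from $f'$ in the same way.

Take any two edges $(z,u)$ and $(z',u')$, and let $C,D\subseteq\mathcal X$ be the corresponding sets. By the mean ergodic theorem, the time averages of $\langle\mathbf 1_C,P_r\mathbf 1_D\rangle$ converge to $m(C)m(D)>0$. By continuity, $\mathbb P(X_0\in C,Y\in D)>0$ for all $t$ in some open interval.

On that interval $b_t(z,z')=b'_t(u,u')$, and analyticity extends the equality to all $t>0$. Hence $b_t$ is constant on components in each argument. These ratios determine the posterior, so $c$ satisfies (1).

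By Theorem 5.2, the finite equilibria are exactly the finite endogenous encoders. If $f$ has the fewest codes among them, its coarsening $c$ must equal $f$. So $f$ is a function of $f'$, which also gives uniqueness. ∎

### A.4 Proofs of Theorem 5.3(b) and Corollary 5.4

**Each round has a coarsest minimizer.** In a positive environment, the law of $(X_0,Y)$ is equivalent to $m\otimes m$. Absolute continuity follows from $mP^a_\tau\ll m$, and the action $0$ contributes a positive density.

Given a target encoder, consider the countably many posteriors
$$b(x,y)=\mathbb P(W\in C_j\mid X_0=x,Y=y).$$
Each is the kernel of a Hilbert–Schmidt operator $B$ on $L^2(m)$. Let $\Pi_f$ be conditional expectation given $f$. The kernel $b$ is a function of $(f(x),f(y))$ if and only if $\Pi_fB\Pi_f=B$. This holds if and only if the ranges of $B$ and $B^*$ consist of functions of $f$.

So $f$ satisfies (1) exactly when it determines every function in these ranges and every single-frame posterior. The $\sigma$-algebra they generate defines the coarsest minimizer.

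**The rounds increase.** If $\psi\in L^\infty(f_n)$, the start-frame case of (1) gives $P_\tau\psi\in L^\infty(f_{n+1})$. Letting $\tau\to0$ gives $\psi\in L^\infty(f_{n+1})$.

**The limit is endogenous.** The encoder $f_\star$ determines every $f_{n+1}$, so it satisfies (1) with every target $f_n$. The sets in $\bigcup_n\sigma(f_n)$ form an algebra generating $\sigma(f_\star)$. By the monotone class theorem, (1) holds with target $f_\star$. Theorem 5.2 now shows that $f_\star$ is endogenous.

**The limit is minimal.** Let $f$ be endogenous, and suppose $f_n$ is a function of $f$. By Proposition 5.1, $f$ minimizes $\mathcal L(\,\cdot\,;f_n)$. So $f_{n+1}$ is a function of $f$. Induction from the constant $f_0$ gives the same conclusion for $f_\star$.

Once two consecutive rounds agree, the sequence is constant. If $f_\star$ has $S$ codes, there are therefore at most $S-1$ strict refinements. ∎

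**Corollary 5.4.** Suppose inductively that the target is $f_n(X_\tau)$. By independence, revealing $N$ does not change the posteriors above. They depend only on $f_{n+1}$, which is decodable from the observations. So they are also the posteriors given the observations, and $f_{n+1}$ is a minimizer.

Any other minimizer is an encoder of $(x,n)$ that reproduces these posteriors almost surely. By the assumption on $N$, it reproduces the two-frame posteriors $(m\otimes\nu)^{\otimes2}$-almost everywhere. The operator argument on $L^2(m\otimes\nu)$ shows that it determines $f_{n+1}(x)$. ∎

### A.5 Proof of Theorem 5.5

Put $s=T-\delta$ and $\alpha=\sqrt{|\mathcal A|\varepsilon/(2\kappa)}$. Distances are in total variation. Laws refer to action $0$ unless stated otherwise. Conditioning on $A=0$ multiplies each information bound by at most $|\mathcal A|$.

We use one fact repeatedly. Suppose $I(U;V\mid C)\le|\mathcal A|\varepsilon$ and $\mathbb P(U=u,C=c)\ge\kappa$. Then the KL divergence from $\operatorname{Law}(V\mid u,c)$ to $\operatorname{Law}(V\mid c)$ is at most $2\alpha^2$. By Pinsker's inequality, their distance is at most $\alpha$.

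Define
$$m_z=m(\cdot\mid f=z),\qquad
\Lambda_t^{z,z'}=\operatorname{Law}(X_0,X_t\mid Z_0=z,Z_t=z'),$$
$$\Gamma_t^{z'}(x,\cdot)=\operatorname{Law}(X_t\mid X_0=x,Z_t=z').$$
If $Z_t=z'$ has probability zero from $x$, set $\Gamma_t^{z'}(x,\cdot)=m_{z'}$.

**Pairs and triples.** For $t\in\{\delta,s,T\}$, the single-frame bounds put the marginals of $\Lambda_t^{z,z'}$ within $\alpha$ of $m_z$ and $m_{z'}$. Hence
$$\mathrm{TV}(\Lambda_t^{z,z'},\,m_z\otimes\Gamma_t^{z'})\le\alpha,\qquad
\mathrm{TV}(m_z\Gamma_t^{z'},\,m_{z'})\le2\alpha.\tag{8}$$

Let $r\in\{\delta,s\}$. The chain rule and the Markov property give
$$I(Z_T;X_0,X_r\mid Z_0,Z_r)\le I(Z_T;X_r\mid Z_r)\le|\mathcal A|\varepsilon.$$
Conditionally on codes $(z,u,z')$ at times $(0,r,T)$, we therefore have:

- **(i)** The law of $(X_0,X_r)$ is within $2\alpha$ of $m_z\otimes\Gamma_r^u$. Given these two frames, $X_T\sim\Gamma_{T-r}^{z'}(X_r,\cdot)$.
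- **(ii)** The law of $(X_0,X_T)$ has KL divergence at most $2\alpha^2$ to $\Lambda_T^{z,z'}$, by the two-frame bound.

Taking $r=s$ and $u=o$ yields
$$\mathrm{TV}\big(\Lambda_T^{z,z'},\,m_z\otimes(\Gamma_s^o\Gamma_\delta^{z'})\big)\le3\alpha.\tag{9}$$

**Actions.** Let $Q^a(z,z')=\mathbb P(Z_T=z'\mid Z_0=z,A=a)$, with hold time $T$. Define
$$d(x,a)=\mathrm{TV}\Big(P^a_T(x,\cdot),\ \sum_{z'}Q^a(f(x),z')\,(\Gamma_s^o\Gamma_\delta^{z'})(x,\cdot)\Big).$$
Let $\Lambda^{a,z,z'}$ be the law of $(X_0,X_T)$ given the action and both codes. Let $\bar\Lambda^{z,z'}$ be its law given the codes alone. The bound $I(A;X_0,X_T\mid Z_0,Z_T)\le\varepsilon$, with the Pinsker and Jensen inequalities, gives
$$\sum_{z'}Q^a(z,z')\,\mathrm{TV}(\Lambda^{a,z,z'},\bar\Lambda^{z,z'})\le\alpha,\qquad
\mathrm{TV}(\Lambda_T^{z,z'},\bar\Lambda^{z,z'})\le\alpha.$$
Since $m_z\otimes P^a_T=\sum_{z'}Q^a(z,z')\Lambda^{a,z,z'}$, combining these with (9) gives
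$$\int d(x,a)\,m_z(dx)\le5\alpha.\tag{10}$$

**Resolution.** Define $d'(e,x)=\mathrm{TV}(\Gamma_s^o(x,\cdot),\Gamma_T^o(e,\cdot))$. Condition on codes $(o,z,o)$ at times $(0,\delta,T)$. The chain rule, the definition of $\eta$ and (ii) give
$$\mathbb E\,\mathrm{KL}\big(\Gamma_s^o(X_\delta,\cdot)\,\big\|\,\Gamma_T^o(X_0,\cdot)\big)\le\eta+2\alpha^2 .$$
By Pinsker's inequality and (i),
$$\int d'\,d(m_o\otimes\Gamma_\delta^z)\le\sqrt{\eta/2}+3\alpha.\tag{11}$$

**The model.** Draw $z_0\sim\mu$ and $e_0\sim m_o$ independently, and set
$$z_{n+1}\sim Q^{a_n}(z_n,\cdot),\qquad e_{n+1}\sim\Gamma_T^o(e_n,\cdot),\qquad x_n\sim\Gamma_\delta^{z_n}(e_n,\cdot),$$
with independent randomness for each draw. This is an Ex-BMDP with $f(x_n)=z_n$. By (8), the law of $x_0$ is within $2\alpha$ of $m$. Under every policy, the law of $e_n$ is within $2n\alpha$ of $m_o$.

Given the model's full history through $a_n$, the law of $x_{n+1}$ is within $d'(e_n,x_n)+d(x_n,a_n)$ of $P^{a_n}_T(x_n,\cdot)$. Couple the model's frames maximally with the environment's, using the same actions, until they first differ.

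The probability of a first difference at transition $n$ is at most $\mathbb E\,D(e_n)$, where
$$D(e)=\min\Big\{1,\ \sum_z\int\Big(d'(e,x)+\sum_ad(x,a)\Big)\Gamma_\delta^z(e,dx)\Big\}.$$
By (8), (10) and (11),
$$\int D\,dm_o\le|\mathcal Z|\big(\sqrt{\eta/2}+3\alpha+7|\mathcal A|\alpha\big).$$
Summing over $n=0,\dots,N-1$, the coupling fails with probability at most
$$2\alpha+N(N-1)\alpha+N|\mathcal Z|\big(\sqrt{\eta/2}+10|\mathcal A|\alpha\big)
\le N|\mathcal Z|\sqrt{\eta/2}+12N^2|\mathcal Z||\mathcal A|\,\alpha.\qquad∎$$
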